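# A sharp collocation threshold for linear partial differential equations with the wide Physics-Informed Broad Learning System

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial differential equations (PDEs) are increasingly solved by fitting the output weights of a random network at collocation points. The Physics-Informed Broad Learning System (PIBLS) of Yu et al. is supported by a universal approximation theorem for growing width. This article determines how far that theorem extends to the solution that the method computes.

We consider tanh nodes with uniform weights of fixed range, and a smooth, uniquely solvable linear Dirichlet problem of order $k$ in $D$ variables. There are $N$ feature nodes and $n$ quasi-uniform interior points, and the number of enhancement nodes exceeds a sufficiently high power of $N$. The threshold is $n_*=(N\log^3N)^{D/2}$ for $D<2k-1$ and $n_*=N^{k-1/2}$ otherwise.

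If $n=o(n_*)$, the pseudoinverse solution has zero training residual, yet it becomes independent of the source term. If $n/n_*\to\infty$, a small ridge term gives uniform convergence to the true solution for any polynomial $n$. The ridge term is unnecessary while $n=O((N\log^3N)^{D/2})$, and a large constant ratio $n/n_*$ suffices when $D<2k-1$. For $D>2k-1$, $n\sim\tau n_*$ and points with a limiting density, the limit solves an explicit penalized problem. For second-order elliptic problems on smooth domains, with a ridge parameter that is at least inverse polynomial, no placement of the points lowers the exponent of the threshold.

## 1 Introduction

Partial differential equations (PDEs) constrain an unknown field at every point of a domain, whereas a numerical solver can impose only finitely many conditions. A convergence theory must therefore show that the trial space contains a good approximation, and also that the discrete conditions select one.

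Physics-Informed Neural Networks (PINNs) [1] impose the equation at collocation points. Physics-Informed Extreme Learning Machines [2] freeze the hidden layer and reduce training to least squares. For one random layer, optimal Sobolev rates [3] and spectral rates [4] are known, and minimum-norm fitting has been analyzed in [5, 6]. The closest general theory is that of Chen, Luo and Peng [7]. They bound the collocation error from above and below for a fixed kernel, assuming that pointwise residuals are bounded functionals on its reproducing kernel Hilbert space. On the negative side, Doumèche, Biau and Boyer [8] construct PINNs whose training loss tends to zero while their true loss does not. For regression, Haas et al. [9] show that a narrow spike in a kernel acts as a ridge penalty.

The Broad Learning System [10] passes random feature nodes through a second random layer of enhancement nodes. Yu et al. [11] apply it to PDEs under the name PIBLS. Their Theorem 1 asserts that good Sobolev approximants exist as both layers grow, but it does not address the function returned by their solver. Fixed-kernel theory does not close this gap. The enhancement weights are not normalized, so the nodes become steeper as feature nodes are added, and pointwise residuals are unbounded in the limit.

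In this paper, we find how many collocation points wide PIBLS needs for smooth linear Dirichlet problems. To our knowledge, no such threshold was known for this architecture. There are four contributions.

- **Lower bound.** With $o(n_*)$ quasi-uniform points and enough enhancement nodes, the solver fits every equation and loses the source term. Ridge regularization does not restore it (Theorem 1).
- **Matching upper bound.** Above $n_*$, polynomially many enhancement nodes give uniform convergence, in the ranges of point numbers and ridge parameters stated in Theorem 2. The order of $n_*$ is thus sharp, including its logarithm.
- **Critical limit.** For $D>2k-1$, we identify the variational problem that PIBLS solves at the threshold (Theorem 3).
- **Arbitrary points.** For regularized second-order elliptic problems on smooth domains, even points chosen after inspecting the network cannot lower the exponent (Theorem 4).

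## 2 Methodology

This section specifies the network and the solver. It then derives the identities on which the proofs rest.

### 2.1 The PIBLS structure

As in Algorithm 1 of [11], the feature nodes and enhancement nodes are
$$z_i(x)=\tanh\big(\theta_i\cdot(1,x)\big),\quad i\le N,\qquad h_j(x)=\tanh\Big(\sum_{i=1}^Nv_{ji}z_i(x)+\beta_j\Big),\quad j\le M .$$
All parameters are independent and uniform on $[-R,R]$, with $R>0$ fixed. The output is a linear combination of all nodes, with weights $\mathbf W\in\mathbb R^{N+M}$.

### 2.2 Physics-informed least-squares formulation

Let $\Omega\subset\mathbb R^D$ be a bounded Lipschitz domain, let $\Gamma\subset\partial\Omega$ be closed, and let $k\ge1$. We consider
$$Lu=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma .$$
Time may be one of the coordinates. For finite sets $X\subset\Omega$ and $Y\subset\Gamma$, put $n=|X|$ and $\mathbf d(U)=(LU|_X,U|_Y)$. The matrix $\mathbf A$ has columns $\mathbf d(z_i)$ and $\mathbf d(h_j)$.

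For $\lambda\ge0$, the output $\hat u_\lambda$ uses the minimum-norm minimizer of
$$|\mathbf A\mathbf W-(f|_X,g|_Y)|^2+\lambda M|\mathbf W|^2 .\tag{1}$$
The case $\lambda=0$ is the Moore–Penrose solution of broad learning. We write $\hat u_\lambda^0$ for the output when $f$ is replaced by zero.

All limits are taken as $N\to\infty$, and $M,X,Y,\lambda$ may depend on $N$. "With high probability" means with probability tending to one. Constants $c,C$ do not depend on $N$, and inequalities are asserted for large $N$. We put $\Lambda=\sqrt N$ and $s=(D+1)/2$, and fix an open ball $B$ containing the closed unit neighborhood of $\bar\Omega$.

A *functional* $\mu$ is a real distribution supported in $\bar\Omega$ whose norm $\|\mu\|_*$, dual to $C^k(B)$, is finite. For a measure $\nu$, the functional $\nu L$ is $U\mapsto\int LU\,d\nu$. For a vector $b=(b_X,b_Y)$, the functional $\mu_b$ is $U\mapsto b\cdot\mathbf d(U)$.

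### 2.3 Analytical representation of an enhancement node

**Conditioning.** Take a smooth probability density $\chi_0$ with compact support in $(-R,R)^{D+1}$, and put $\zeta_i=-\frac32(2R)^{D+1}\nabla\chi_0(\theta_i)$. Integration by parts gives
$$\bar\psi(x):=\tfrac23\mathbb E[\zeta_1z_1(x)]=(1,x)\int\chi_0(\theta)\operatorname{sech}^2\big(\theta\cdot(1,x)\big)\,d\theta .$$
We draw one infinite sequence of feature nodes. We fix a realization for which the averages of $\zeta_iz_i(x)$ and $z_i(x)z_i(x')$ converge to their means in $C^2$. This holds almost surely, so it suffices to prove the theorems conditionally.

Write a generic enhancement node as $h=\tanh(\Lambda G)$, and define
$$G=\frac1\Lambda\Big(\sum_iv_iz_i+\beta\Big),\qquad \psi=\frac1N\sum_i\Big(1-\frac{v_i^2}{R^2}\Big)\zeta_iz_i,\qquad S=\frac{2}{R^2\Lambda}\sum_iv_i\zeta_i .$$
Put $\Theta_r=1+|S|+\|G\|_{C^r(B)}$. The bounded differences inequality in $H^{r+D}(B)$ and Sobolev embedding give
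$$\mathbb P(\Theta_r>t)\le C_re^{-c_rt^2}.\tag{2}$$

Call the node *regular* if $\psi=(\psi_0,\dots,\psi_D)$ is within a small fixed $C^1(B)$ distance of $\bar\psi$. By the same inequality, this fails with probability $O(e^{-cN})$. For a regular node, $c\le\psi_0\le C$, and $y=(\psi_1,\dots,\psi_D)/\psi_0$ satisfies $\|Dy-I\|\le1/10$. Thus $y$ is a diffeomorphism on $B$, and each derivative of $y$ and $y^{-1}$ is uniformly bounded.

**Shift identity.** We use a substitute for the Cameron–Martin shift that applies to uniform weights. For $t=(t_0,a)\in\mathbb R\times\mathbb R^D$ with $|t|\le c\Lambda$, the map
$$v_i\mapsto v_i+\Lambda^{-1}(t\cdot\zeta_i)(1-v_i^2/R^2)$$
is a diffeomorphism of $[-R,R]^N$. It changes $G$ into $G^t=G+t\cdot\psi$. Hence, for every nonnegative or integrable $\Phi$,
$$\mathbb E\,\Phi(G)=\mathbb E[J_t\Phi(G^t)],\qquad J_t=\prod_i\Big(1-\frac{2v_i\,t\cdot\zeta_i}{R^2\Lambda}\Big)=e^{-t\cdot S+O(|t|^2)} .\tag{3}$$
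For bounded $t$, every $t$-derivative of $\log J_t+t\cdot S$ is bounded.

**Fourier identity.** For a regular node put $\gamma=G/\psi_0$, so that
$$h^t:=\tanh(\Lambda G^t)=\tanh\big(\Lambda\psi_0(t_0+a\cdot y+\gamma)\big).$$
The Fourier transform of $\operatorname{sech}^2$ is $m(\omega)=\pi\omega/\sinh(\pi\omega/2)$. For a functional $\mu$, let $F(t)=\langle\mu,h^t\rangle$. The Fourier transform of $\partial_{t_0}F$ in $t_0$ is
$$\Psi(\omega,a)=\langle\mu,E_\omega e^{i\omega a\cdot y}\rangle,\qquad E_\omega=m\Big(\frac{\omega}{\Lambda\psi_0}\Big)e^{i\omega\gamma}.$$
By Plancherel's theorem,
$$\int|F-\langle\mu,1\rangle\operatorname{sgn}t_0|^2dt_0=\frac1{2\pi}\int|\Psi-2\langle\mu,1\rangle|^2\frac{d\omega}{\omega^2}.\tag{4}$$

Call a regular node *typical* if $\Theta_r\le C_r$. Here $r$ is as large as the argument at hand requires, and $C_r$ is chosen so that typical nodes have probability at least $1/2$. Fix $T_0$ with $T_0\ge2+4\|\nabla\gamma\|_\infty$ for all typical nodes.

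Let $T_0\le T\le\log N$ and $|a|\le4T$. For typical nodes, $|a\cdot y+\gamma|\le C_1T-2$ with a constant $C_1$. For $|t_0|\ge C_1T-1$, the integrand on the left of (4) is then at most $Ce^{-c\Lambda(|t_0|-C_1T+2)}\|\mu\|_*^2$. In particular, $\langle\mu,1\rangle$ is controlled by $F$ on $[C_1T-1,C_1T]$. Therefore
$$\int_1^\infty|\Psi|^2\frac{d\omega}{\omega^2}\le CT\int_{|t_0|\le C_1T}F^2dt_0+Ce^{-c\Lambda}\|\mu\|_*^2 .\tag{5}$$

## 3 Collocation threshold of PIBLS

We first describe the covariance of the enhancement nodes and the conditioning of $\mathbf A$. The four theorems follow from these estimates.

**Definition 1 (Threshold).**
$$n_*=\begin{cases}(N\log^3N)^{D/2},&D<2k-1,\\ N^{k-1/2},&D\ge2k-1.\end{cases}$$

**Definition 2 (Kernels).** Put $K_N(x,x')=\mathbb E[h(x)h(x')]$ and $(\mu,\mu')_N=\mathbb E[\langle\mu,h\rangle\langle\mu',h\rangle]$, with seminorm $\|\cdot\|_N$. Let $Z$ be the centered Gaussian field with covariance $\frac{R^2}3\mathbb E_{\theta_1}[z_1(x)z_1(x')]$. Let $L_k(x,\xi)=\sum_{|\alpha|=k}c_\alpha(x)\xi^\alpha$. Define
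$$K(x,x')=\frac2\pi\arcsin\operatorname{Corr}\big(Z(x),Z(x')\big),$$
$$\sigma(x)=\frac{\int_{\mathbb R}(\tanh^{(k)})^2}{\sqrt{2\pi\operatorname{Var}Z(x)}}\ \mathbb E\big[L_k(x,\nabla Z(x))^2\mid Z(x)=0\big].$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\bar\Omega$.

**Assumption 1 (Problem Regularity).** The coefficients $c_\alpha$ are smooth on $\mathbb R^D$, and $L_k(x,\cdot)\not\equiv0$ for every $x\in\bar\Omega$. The problem has a solution $u^*\in C_c^\infty(\mathbb R^D)$, and it has no other distributional solution in $C(\bar\Omega)$.

**Assumption 2 (Point Distribution).** The points are deterministic and quasi-uniform. That is, for some $\eta=\eta_N\le1$, distinct points of $X\cup Y$ are at least $\eta$ apart, every point of $\Omega$ is within $C\eta$ of $X$, and every point of $\Gamma$ is within $C\eta$ of $Y$.

Assumption 1 is in force throughout. It makes $\sigma$ continuous and positive on $\bar\Omega$, because $z_1(x)$ and its first derivatives are linearly independent functions of $\theta_1$. Assumption 2 gives $n\asymp\eta^{-D}$ and $|Y|\le C\eta^{1-D}$.

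**Lemma 1 (Kernel Estimates).** For $j\ge1$, $|\alpha|,|\alpha'|\le j$ and $x,x'\in B$,
$$|\partial_x^\alpha\partial_{x'}^{\alpha'}K_N(x,x')|\le C_j\big(|x-x'|+\Lambda^{-1}\big)^{1-2j}.\tag{6}$$
Moreover, $K_N\to K$ pointwise, and with all derivatives locally uniformly off the diagonal. Finally, $\Lambda^{1-2k}\mathbb E[(Lh(x))^2]\to\sigma(x)$ uniformly on $\bar\Omega$.

*Proof.* **Derivative bound.** Write $\operatorname{th}=\tanh(\Lambda\,\cdot)$. Average (3) against a smooth density supported in $|t|\le1$. Irregular nodes contribute $O(e^{-cN})$, since derivatives of $h^t$ are polynomially bounded in $N$. By the chain rule, the regular part is a finite sum of expectations of
$$\int w(t)\operatorname{th}^{(i)}(G^t(x))\operatorname{th}^{(i')}(G^t(x'))\,dt,\qquad0\le i,i'\le j .$$
Here $w$ is supported in the unit ball, and each of its derivatives is $O(e^{C\Theta_j})$. This bound has bounded mean by (2).

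Let $d=|x-x'|>0$. The vectors $\psi(x)$ and $\psi(x')$ span a parallelogram of area at least $cd$, so their dual vectors have length $O(1/d)$. Differentiation along a dual vector acts on only one of the two factors $\operatorname{th}$. Integrating by parts $(i-1)_++(i'-1)_+$ times reduces both orders to at most one, at a cost $O(1/d)$ each time. Since $\int\operatorname{th}'=2$, the remaining integral is $O(1/d)$ if $i,i'\ge1$, and $O(1)$ otherwise. This gives the bound $Cd^{1-2j}$.

For $x=x'$, integration in $t_0$ gives $\mathbb E|\partial^\alpha h(x)|^2\le C\Lambda^{2j-1}$. The Cauchy–Schwarz inequality completes (6).

**Convergence.** The central limit theorem gives $K_N(x,x')\to\mathbb E[\operatorname{sgn}Z(x)\operatorname{sgn}Z(x')]=K(x,x')$. Convergence of derivatives follows from (6) and the Arzelà–Ascoli theorem.

**Diagonal.** We have $Lh=\operatorname{th}^{(k)}(G)L_k(x,\nabla G)$, up to terms with second moment $O(\Lambda^{2k-2})$. It remains to find the limit of $V_N(1/\Lambda)$, where
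$$V_N(\varepsilon)=\mathbb E\big[\varepsilon^{-1}\tanh^{(k)}(G(x)/\varepsilon)^2L_k(x,\nabla G(x))^2\big].$$
Average (3) as before and integrate in $t_0$. Since the weight $w$ is Lipschitz, $|V_N(\varepsilon)-V_N(1/\Lambda)|\le C\varepsilon$ for $1/\Lambda\le\varepsilon\le1$. For fixed $\varepsilon$, the central limit theorem and (2) show that $V_N(\varepsilon)$ converges to the same expression with $Z$ in place of $G$. The convergence is uniform in $x$ by equicontinuity. Letting $\varepsilon\to0$ gives $\sigma(x)$. ∎

**Lemma 2 (Sobolev Comparison).** For every functional $\mu$, every integer $r>k+D$ and every $U\in H^r(\mathbb R^D)$,
$$\|\mu\|_N\le C\|\mu\|_{H^{-s}}+Ce^{-cN}\|\mu\|_*,\tag{7}$$
$$|\langle\mu,U\rangle|\le C_r\|U\|_{H^s}\|\mu\|_N+C_r\Lambda^{k+D-r}\|U\|_{H^r}\|\mu\|_*.\tag{8}$$
Consequently, $\mathcal H=H^s(\Omega)$ with equivalent norms.

The exponent $s$ is familiar for step activations on spheres [12]. What we need here is uniformity in $N$.

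*Proof.* For a regular node, use $y$ as the coordinate. After localization by a cutoff $\chi\in C_c^\infty(B)$ equal to one near $\bar\Omega$, this changes Sobolev norms by bounded factors. Let $\Pi_\omega$ be the Fourier projection onto $|\xi|\le\omega$. Then
$$\int_{|a|\le T}|\Psi(\omega,a)|^2da=c\,\omega^{-D}\|\Pi_{T\omega}(E_\omega\mu)\|_{L^2}^2.\tag{9}$$

**Upper bound.** Average (3) over $|t_0|,|a|\le1$ and apply (4). Irregular nodes give the last term of (7). The constant $\langle\mu,1\rangle$ and the frequencies $|\omega|\le1$ contribute $O(\Theta_r^{2r}\|\mu\|_{H^{-r}}^2)$, because $(E_\omega e^{i\omega a\cdot y}-2)/\omega$ is $O(\Theta_r^r)$ in $C^r$.

For $\omega\ge1$ and $|\alpha|\le r$, we have $|\partial^\alpha E_\omega|\le C(\omega\Theta_r)^{|\alpha|}$. Leibniz's rule and duality give
$$\|\Pi_\omega(E_\omega\mu)\|_{L^2}^2\le C\Theta_r^{2r}\int(1+|\xi|/\omega)^{-2r}|\hat\mu(\xi)|^2d\xi .$$
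Integration against $\omega^{-D-2}d\omega$ yields $C\Theta_r^{2r}\|\mu\|_{H^{-s}}^2$. Negative frequencies are complex conjugates. Now (2) gives (7).

**Lower bound.** Put $T=T_0$, $I=\|\mu\|_N+e^{-c\Lambda}\|\mu\|_*$ and
$$I_j^2=\int_{2^j}^{2^{j+1}}\int_{|a|\le T}|\Psi|^2\,da\,\frac{d\omega}{\omega^2}.$$
By (3) and (5), some typical node satisfies $\sum_{j\ge0}I_j^2\le CI^2$. Fix such a node.

Let $1\le\omega\le4\Lambda$, and let $V=\Pi_\omega V$ have unit $L^2$ norm. The function $\varphi=\chi V/E_\omega$ has bounded $L^2$ norm, and $1/m(\omega/(\Lambda\psi_0))$ has bounded derivatives. For $|\xi'|\le\omega$ and $|\xi|\ge T\omega$, the phase $(\xi'-\xi)\cdot y-\omega\gamma$ has gradient of length at least $|\xi|/2$. Repeated integration by parts therefore gives
$$|\hat\varphi(\xi)|\le C\omega^{D/2}|\xi|^{-2r-D-1}\qquad(|\xi|\ge T\omega).$$
Hence $\|(1-\Pi_{T\omega})\varphi\|_{H^r}\le C\omega^{-r-1}$. We also have $\langle\mu,V\rangle=\langle E_\omega\mu,\varphi\rangle$ and $\|E_\omega\mu\|_{H^{-r}}\le C\omega^r\|\mu\|_{H^{-r}}$. It follows that
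$$\|\Pi_\omega\mu\|_{L^2}\le C\|\Pi_{T\omega}(E_\omega\mu)\|_{L^2}+C\omega^{-1}\|\mu\|_{H^{-r}}.$$
Average over $[2^j,2^{j+1}]$ and use (9). For $2^j\le2\Lambda$ this gives
$$\|\Pi_{2^j}\mu\|_{L^2}\le C2^{js}I_j+C2^{-j}\|\mu\|_{H^{-r}},\qquad\text{so}\qquad\|\Pi_\Lambda\mu\|_{H^{-s}}\le CI+C\|\mu\|_{H^{-r}}.$$

Sobolev embedding gives $\|(1-\Pi_\Lambda)\mu\|_{H^{-r}}\le C\Lambda^{k+D-r}\|\mu\|_*$. Split $\mu$ at frequencies $2^j$ and $\Lambda$. Since $r-s\ge1$,
$$\|\mu\|_{H^{-r}}\le C_jI+C2^{-j}\|\mu\|_{H^{-r}}+C\Lambda^{k+D-r}\|\mu\|_* .$$
For a large fixed $j$, the middle term is absorbed. Pairing $\Pi_\Lambda\mu$ and $(1-\Pi_\Lambda)\mu$ with $\chi U$ proves (8).

Finally, let $N\to\infty$ in (7) and (8), with $\mu$ a finite combination of point masses. The dual norms of $\mathcal H$ and $H^s(\Omega)$ are equivalent on such combinations, so the two spaces coincide. ∎

**Lemma 3 (Conditioning of the Collocation Matrix).** Under Assumption 2, put $\eta_0=\min(\eta,1/\Lambda)$ and $\ell=(\Lambda\eta_0)^{-2/3}$, and suppose $\ell=O(\log N)$. With probability at least
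$$1-Cn\exp\Big(-\frac{Me^{-C\ell}}{n^{1-1/D}\Lambda\log^CN}\Big),$$
every vector $b$ satisfies
$$M^{-1}|\mathbf A^\top b|^2\ge e^{-C\ell}\big(\eta_0^{1-2k}|b_X|^2+\eta|b_Y|^2\big).\tag{10}$$

*Proof.* The first step is an Ingham-type inequality. Its use for interpolation matrices follows the approach of Narcowich and Ward [13].

**Separated points.** Let $\nu=\sum_i\sum_{|\alpha|\le k}\nu_{i\alpha}\partial^\alpha\delta_{y_i}$, where the $y_i$ are $l/2$-separated. For a large constant $C_2\ge T_0$,
$$\int_{|\xi|\le C_2/l}|\hat\nu|^2d\xi\ge c\,l^{-D}\sum_{i,\alpha}l^{-2|\alpha|}|\nu_{i\alpha}|^2.\tag{11}$$
By scaling, take $l=1$ and $\sum|\nu_{i\alpha}|^2=1$. Sobolev embedding on disjoint balls gives $\|\nu\|_{H^{-k-D}}\le C$. Testing against disjoint bumps gives $\|\nu\|_{H^{-k-D-1}}\ge c$. The frequencies above $C_2$ contribute at most $C/C_2$ to the latter norm, which proves (11).

**Mean square.** Put $T=T_0\sqrt\ell$, $a_0=(3T,0,\dots,0)$ and
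$$Q=\{t:|t_0|\le C_1T,\ |a-a_0|\le T\}.$$
Fix a typical node and let $\mu=\mu_b$. For $l\in\{\eta_0,\eta\}$, the number $\omega_0=C_2/(Tl)$ is at least one. On $[\omega_0,2\omega_0]$ we have $\omega/\Lambda\le C\ell$, and so $|E_\omega|\ge e^{-C\ell}$.

Apply (11) to $E_\omega e^{i\omega a_0\cdot y}\mu_b$ in the coordinate $y$. Its coefficients of order $k$ at $x\in X$ have norm at least $c|E_\omega(x)b_x|$, by Assumption 1. The same bound holds for its coefficient at $x\in Y$. Thus
$$\int_{|a-a_0|\le T}|\Psi|^2da\ge e^{-C\ell}\big(l^{-2k}|b_X|^2+|b_Y|^2\big).$$
Integrate against $\omega^{-2}d\omega$ and use (5) for both values of $l$. The exponentially small error is absorbed. We find that the mean of $F^2$ over $Q$ is at least the right side of (10).

**Size of a column.** Put $\Phi(h)=(\eta_0^{k-1/2}Lh|_X,\ \eta^{-1/2}h|_Y)$. For $t\in Q$, the function $P=t_0+a\cdot y+\gamma$ satisfies $\partial_1P\ge T$ and $|\nabla P|\le CT$. Moreover,
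$$|Lh^t|\le C+C(\Lambda T)^ke^{-c\Lambda|P|}.$$
A volume comparison shows that at most $C\eta^{-D}(\eta+\Lambda^{-1}\log^2N)\le\eta^{1-D}\log^CN$ points of $X$ satisfy $|P|\le\Lambda^{-1}\log^2N$. Each contributes at most $C\Lambda T^{2k}$ to $|\Phi(h^t)|^2$. The other points of $X$ contribute $O(\eta^{1-D})$ in total, and $Y$ contributes $O(\eta^{-D})$. Hence
$$|\Phi(h^t)|^2\le H:=n^{1-1/D}\Lambda\log^CN .$$

**Sampling.** For typical nodes, $J_t\ge e^{-C\ell}$ on $Q$. Averaging (3) over $Q$ gives
$$\mathbb E\big[\Phi\Phi^\top1_{|\Phi|^2\le H}\big]\succeq e^{-C\ell}I .$$
We use the matrix Chernoff inequality [14]. It concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $H$, whose mean has least eigenvalue at least $v$. The sum has least eigenvalue at least $v/2$, except with probability $de^{-v/(8H)}$. Applied to the $M$ enhancement columns, this proves (10), since the feature columns only increase its left side. ∎

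**Lemma 4 (Finite Enhancement Layer).** Put
$$[\mu,\mu']=\frac1M\Big(\sum_i\langle\mu,z_i\rangle\langle\mu',z_i\rangle+\sum_j\langle\mu,h_j\rangle\langle\mu',h_j\rangle\Big).$$
For all $\kappa,\varepsilon>0$ there is $p$ such that, if $M\ge N^p$, the following hold on one event of high probability.

(a) All functionals satisfy $|[\mu,\mu']-(\mu,\mu')_N|\le N^{-2\kappa}\|\mu\|_*\|\mu'\|_*$.

(b) Let $|X|+|Y|\le N^\kappa$, and let $U=U_N$ satisfy $\|U\|_{H^r}\le C_r\Lambda^{(1-\varepsilon)r}$ for every $r$, with prescribed constants $C_r$. Then some $\mathbf W$ satisfies
$$\sqrt M|\mathbf W|\le C\|U\|_{H^s},\qquad|\mathbf A\mathbf W-\mathbf d(U)|\le N^{-\kappa}.$$

*Proof.* The operator $h\otimes h$ on $H^{k+D}(B)$ has Hilbert–Schmidt norm $O(N^{2(k+D)})$, and the feature nodes contribute $O(N/M)$. Chebyshev's inequality gives (a).

Next, use (a) with a larger exponent and (8) with a large $r$. Since $\|\mu_b\|_*\le CN^{\kappa/2}|b|$, every $b$ satisfies
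$$|b\cdot\mathbf d(U)|\le C\|U\|_{H^s}M^{-1/2}|\mathbf A^\top b|+N^{-\kappa}|b| .$$
The right side is the support function of the compact convex set
$$\{\mathbf A\mathbf W+e:\sqrt M|\mathbf W|\le C\|U\|_{H^s},\ |e|\le N^{-\kappa}\}.$$
This set therefore contains $\mathbf d(U)$. ∎

**Lemma 5 (Diagonal Contribution).** Let Assumption 2 hold, with $D>2k-1$ and $n\ge cn_*$. Let $\nu=\sum_Xq_x\delta_x+\varphi\,dx$ and $\nu'=\sum_Xq'_x\delta_x+\varphi'dx$, where $n|q|^2+n|q'|^2\le C$ and $\varphi,\varphi'\in L^2(\Omega)$ are fixed. For $L'\in\{L,\mathrm{Id}\}$, the difference
$$(\nu L,\nu'L')_N-\sum_Xq_xq'_x\,\mathbb E[Lh(x)L'h(x)]$$
is bounded. It tends to zero if $\nu\to0$ weakly.

*Proof.* The difference is the integral of $L_xL'_{x'}K_N$ against $\nu\otimes\nu'$ off the diagonal. Consider the majorant (6) with $j=k$, restricted to $0<|x-x'|\le\varepsilon$. Its Lebesgue integral in one variable is $O(\varepsilon)$. Its integral against $n^{-1}\sum_X\delta_{x'}$ is $O(\varepsilon)$ for $x\in X$, and $O(1+n_*/n)$ for arbitrary $x$. By Schur's test, this region contributes $O(\sqrt\varepsilon)$.

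After a continuous cutoff near the diagonal, the kernels are uniformly bounded and equicontinuous by (6). Both measures have bounded variation. The remaining integral is therefore bounded, and it tends to zero if $\nu\to0$ weakly. Let $\varepsilon\to0$. ∎

**Theorem 1 (Loss of the Source Term).** Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. Suppose that
$$n=o(n_*),\qquad M\ge\max\{N,\ N^{1/2+\varepsilon}n^{1-1/D}\}.$$
With high probability, $\hat u_0$ satisfies every collocation equation exactly, and
$$\sup_{\lambda\ge0}\|\hat u_\lambda-\hat u_\lambda^0\|_{L^\infty(\Omega)}\le o(1)\,\|f\|_{L^\infty(\Omega)} .$$
If $D\ge2k-1$, the factor $o(1)$ can be taken to be $C\sqrt{n/n_*}$. In particular, for $g=0$ the output tends to zero in every dimension.

*Proof.* In both cases of Definition 1, $n=o((N\log^3N)^{D/2})$. Thus $\ell=o(\log N)$, and (10) holds with high probability. In particular, $\mathbf A$ has full row rank.

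By linearity, $\hat u_\lambda-\hat u_\lambda^0$ is the output for the data $(f|_X,0)$. The norm of its weights is largest at $\lambda=0$, where
$$M|\mathbf W|^2=\sup_{b\ne0}\frac{|b_X\cdot f|_X|^2}{M^{-1}|\mathbf A^\top b|^2}\le e^{C\ell}\,n\,\eta_0^{2k-1}\|f\|_\infty^2 .$$
All nodes are bounded by one, so $\|\hat u_\lambda-\hat u_\lambda^0\|_\infty^2\le2M|\mathbf W|^2$.

If $D\ge2k-1$, then $n=o(\Lambda^D)$. Hence $\eta_0=1/\Lambda$ and $\ell=1$, and the factor $e^{C\ell}n\eta_0^{2k-1}$ equals $Cn/n_*$. If $D<2k-1$, it is at most $N^{o(1)}\eta_0^{2k-1-D}\le N^{-1/2+o(1)}$. ∎

**Theorem 2 (Convergence above the Threshold).** Let Assumptions 1 and 2 hold. There is a constant $C_0$, and for every $\kappa>0$ an exponent $p$, with the following property. Let $M\ge N^p$. Suppose that $n\ge C_0n_*$ if $D<2k-1$, and that $n/n_*\to\infty$ otherwise. Suppose also that one of the following holds:

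(i) $\lambda=0$ and $n\le\kappa(N\log^3N)^{D/2}$;

(ii) $N^{-\kappa}\le\lambda\le N^{-C_0}$ and $n\le N^\kappa$.

Then $\|\hat u_\lambda-u^*\|_{L^\infty(\Omega)}\to0$ in probability.

*Proof.* It suffices to argue deterministically along any sequence of networks in the event of Lemma 4 and, in case (i), that of Lemma 3.

**Compactness.** Apply Lemma 4(b) to $u^*$, with an exponent $\kappa'$ as large as needed. In case (ii), comparison in (1) gives $M|\mathbf W|^2\le C$ and a residual of norm $O(\sqrt\lambda)$. In case (i), (10) bounds the least singular value of $\mathbf A$ below by $\sqrt MN^{-C}$. The residual in Lemma 4(b) can then be removed at negligible cost, and the same conclusions hold. Therefore
$$|\langle\mu,\hat u_\lambda\rangle|\le C[\mu,\mu]^{1/2}\le C\|\mu\|_N+CN^{-\kappa'}\|\mu\|_* .\tag{12}$$
By (7) and the embedding $H^s\subset C^{1/2}$, the outputs are bounded in $C^{1/2}(\bar\Omega)$. Every subsequence thus has a uniform limit point $u$, and $u=g$ on $\Gamma$.

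**Reduction to quadrature.** Fix $\varphi\in C_c^\infty(\Omega)$ with $|\varphi|\le1$. We construct $\nu=\sum_Xq_x\delta_x-\varphi\,dx$ such that
$$\sum_X|q_x|\le N^{C_3},\qquad\langle\nu,f\rangle\to0,\qquad\|\nu L\|_N\to0,\tag{13}$$
where $C_3$ does not depend on $C_0$, $\kappa$ or $\varphi$. For $C_0>2C_3$ and $\kappa'>C_3$, (12) then gives
$$\int\varphi(L\hat u_\lambda-f)=\sum_Xq_x(L\hat u_\lambda-f)(x)-\langle\nu L,\hat u_\lambda\rangle+\langle\nu,f\rangle\to0 .$$
Thus $Lu=f$ in distributions, and $u=u^*$ by Assumption 1.

**The case $D\ge2k-1$.** Let $q_x$ be the integral of $\varphi$ over the Voronoi cell of $x$ in $\Omega$. Then $|q_x|\le C/n$ and $\nu\to0$ weakly. If $D>2k-1$, Lemmas 1 and 5 give $\|\nu L\|_N^2\le Cn_*/n+o(1)$. If $D=2k-1$, then $\eta\Lambda\to0$. The mean value theorem in both variables and (6) give
$$\|\nu L\|_N^2\le C\eta^2\iint\big(|x-x'|+\Lambda^{-1}\big)^{-2k-1}dx\,dx'\le C(\eta\Lambda)^2\to0 .$$

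**The case $D<2k-1$.** We use Lemma 1 of Madych and Nelson [15]. It provides an integer $C_D$ with the following property. If a cube is divided into $(C_Dj)^D$ equal subcubes and one point is chosen in each, then every polynomial of degree below $j$ is bounded on the cube by $e^{2DC_Dj}$ times its maximum modulus at those points.

Take $j=\lceil\log N\rceil$. Cover $\operatorname{supp}\varphi$ by non-overlapping cubes $Q\subset\Omega$ of side $Cj\eta$, so that every subcube meets $X$. By the Hahn–Banach theorem, each $Q$ has quadrature weights on $X\cap Q$, of total variation at most $e^{Cj}|Q|$, that integrate polynomials of degree below $j$ exactly against $\varphi1_Q$. This gives the first part of (13).

By (2), $\Theta_1\le C\sqrt{\log N}$ except with probability $N^{-2C_3-2k-1}$. Since $|Lh|\le CN^k$, the exceptional event contributes $O(1/N)$ to $\|\nu L\|_N^2$.

The function $\Lambda G$ is holomorphic in a fixed complex neighborhood of $\bar\Omega$, with second derivatives $O(N)$. Outside the exceptional event, it follows that $|\operatorname{Im}\Lambda G|\le1$ on polydiscs of radius $c/(\Lambda\sqrt{\log N})$ centered in $\Omega$. The node $h$ is holomorphic and bounded on these polydiscs.

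The side of $Q$ is at most $CC_0^{-1/D}$ times this radius. By Cauchy's estimates, for $|\alpha|\le k$ the Taylor polynomial of $\partial^\alpha h$ of degree $\lfloor j/2\rfloor$ has error on $Q$ at most
$$CN^k\big(CC_0^{-1/D}\big)^{j/2}\le N^{-C_3-1},$$
provided $C_0$ is large. On $Q$, the functions $c_\alpha$ and $f$ are within $N^{-C_3-k-1}$ of Taylor polynomials of fixed degree. Hence $Lh$ and $f$ are within $O(N^{-C_3-1})$ of polynomials of degree below $j$ on each cube. This proves (13). ∎

**Theorem 3 (Limit at the Threshold).** Let Assumptions 1 and 2 hold, with $D>2k-1$. Suppose that $n/n_*\to\tau\in(0,\infty)$ and that $n^{-1}\sum_X\delta_x\to\rho\,dx$ weakly. There is $p$ such that, for $M\ge N^p$, the output $\hat u_0$ converges uniformly in probability to the unique minimizer $u_\tau$ of
$$\|u\|_{\mathcal H}^2+\tau\int_\Omega\frac{(Lu-f)^2}{\sigma}\,\rho\,dx,\qquad u\in H^{(D+1)/2}(\Omega),\quad u|_\Gamma=g .\tag{14}$$
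If $g=0$ and $f\not\equiv0$, then $u_\tau\ne u^*$.

*Proof.* **Bounds on the multipliers.** The compactness step of Theorem 2 applies, so we may assume that $\hat u_0\to u$ uniformly, with $u|_\Gamma=g$. Since $s>k$, (7) and (12) show that $L\hat u_0$ is bounded in $L^2(\Omega)$. It therefore converges weakly to $Lu$.

Write $\mathbf W=\mathbf A^\top b/M$, and split $\mu_b=\mu_X+\mu_Y$ according to the two point sets. Here $\ell=1$, so (10) gives $n|b_X|^2+\eta|b_Y|^2\le C$. Lemma 4(a) then gives
$$\|\mu_b\|_N\le C,\qquad\langle\mu,\hat u_0\rangle=(\mu,\mu_b)_N+o(1)\|\mu\|_* .\tag{15}$$
The density $\rho$ is bounded, by separation. Along a subsequence, $\sum_Xb_x\delta_x$ thus converges weakly to $\varphi\,dx$ for some $\varphi\in L^2(\Omega)$. Lemmas 1 and 5 bound $\|\mu_X\|_N$, and hence also $\|\mu_Y\|_N$.

Let $\|U\|_{H^s}\le1$. Since $1/\eta\asymp\Lambda^{(2k-1)/D}$, (8) with large $r$ bounds $\langle\mu_Y,\Pi_{1/\eta}U\rangle$. For $V=U-\Pi_{1/\eta}U$, Sobolev embedding at scale $\eta$ gives
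$$\sum_Y|V(x)|^2\le C\eta^{-D}\big(\|V\|_{L^2}^2+\eta^{2s}\|V\|_{H^s}^2\big)\le C\eta .$$
So $\langle\mu_Y,V\rangle$ is bounded as well, and $\mu_Y$ is bounded in $H^{-s}$. A further subsequence converges weakly to a functional $\mu_\Gamma\in H^{-s}$, which annihilates every $H^s$ function that vanishes on $\Gamma$.

**Identification of the output.** Let $\vartheta\in C_c^\infty(\Omega)$, and write $K\vartheta=\int K(\cdot,x)\vartheta(x)\,dx$. By Lemma 1, $K_N\vartheta\to K\vartheta$ pointwise and boundedly, and with all derivatives near $\Gamma$. By (7), $LK_N\vartheta$ is bounded in $L^2(\Omega)$, so it converges weakly to $LK\vartheta$.

Take $\mu=\vartheta\,dx$ in (15). Lemma 5 with $L'=\mathrm{Id}$ allows us to replace $\sum_Xb_x\delta_x$ by $\varphi\,dx$. We obtain
$$\int\vartheta u=\int\varphi\,LK\vartheta+\langle\mu_\Gamma,K\vartheta\rangle .$$
The functional $U\mapsto\int\varphi LU+\langle\mu_\Gamma,U\rangle$ is bounded on $\mathcal H$ by Lemma 2. Its Riesz representative has the same integral against every $\vartheta$ as $u$, and so equals $u$. Hence
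$$\langle u,U\rangle_{\mathcal H}=\int\varphi\,LU\qquad\text{for all }U\in\mathcal H\text{ with }U|_\Gamma=0 .\tag{16}$$

**Identification of the multiplier.** Let $\nu=n^{-1}\sum_X\vartheta(x)\delta_x-\vartheta\rho\,dx$, which tends weakly to zero. The collocation equations give
$$\langle\nu L,\hat u_0\rangle\to\int\vartheta\rho\,(f-Lu).$$
We compute the same limit from (15). By (6), the function $x\mapsto\langle\nu L,K_N(\cdot,x)\rangle$ tends to zero with all derivatives near $\Gamma$. Thus $(\nu L,\mu_Y)_N\to0$. By Lemmas 1 and 5,
$$(\nu L,\mu_X)_N=\frac1n\sum_X\vartheta(x)b_x\,\mathbb E[(Lh(x))^2]+o(1)\to\frac1\tau\int\vartheta\sigma\varphi .$$
Therefore $\varphi=\tau\rho(f-Lu)/\sigma$.

With this value, (16) is the Euler–Lagrange equation of the strictly convex problem (14). Every limit point therefore equals $u_\tau$. Finally, if $g=0$ and $u_\tau=u^*$, then $\varphi=0$. Taking $U=u^*$ in (16) gives $u^*=0$ on $\Omega$, and so $f=0$. ∎

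The mechanism is related to the ridge effect of spikes in [9]. In the present setting, the architecture itself produces the spike, and it turns exact enforcement of the PDE into a finite penalty.

**Theorem 4 (Arbitrary Collocation Points).** Let Assumption 1 hold. Suppose that $\Omega$ is smooth, $\Gamma=\partial\Omega$, and $L$ is uniformly elliptic of order two. For all $\kappa>0$ and $\varepsilon\in(0,1)$ there is $p$ such that, for $M\ge N^p$,
$$\sup\|\hat u_\lambda-\hat u_\lambda^0\|_{L^\infty(\Omega)}\to0\quad\text{in probability}.$$
The supremum is over all $\lambda\ge N^{-\kappa}$ and all point sets with $|X|\le N^{\min(D,3)/2-\varepsilon}$ and $|X|+|Y|\le N^\kappa$.

*Proof.* Put $l=\Lambda^{-1+\varepsilon/3}$. Mollify the indicator of the $2l$-neighborhood of $X$ at scale $l$. The result $\chi_X$ equals one on $X$, has support of volume $O(nl^D)$, and satisfies $|\partial^\alpha\chi_X|\le C_\alpha l^{-|\alpha|}$.

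By uniqueness and the Fredholm alternative, there is $U$ with $LU=\chi_Xf$ and $U|_{\partial\Omega}=0$. It satisfies $\mathbf d(U)=(f|_X,0)$. Elliptic regularity, interpolation and extension to $\mathbb R^D$ give
$$\|U\|_{H^{r+2}}^2\le C_r\,n\,l^{D-2r}\qquad(r\ge0).$$
Taking $r=\max(0,s-2)$ yields $\|U\|_{H^s}^2\le Cnl^{\min(D,3)}\le C\Lambda^{-\varepsilon}$.

Lemma 4(b) applies with $\varepsilon/3$, on an event that does not depend on the points. Comparison in (1) shows that the weights of $\hat u_\lambda-\hat u_\lambda^0$ satisfy $M|\mathbf W|^2\le C\Lambda^{-\varepsilon}+N^{-\kappa}$. As in Theorem 1, this bounds the supremum norm. ∎

## 4 Results

### 4.1 Thresholds for standard linear PDEs

Table 1 specializes Theorems 1 and 2 to the types of linear equation tested in [11].

**Table 1.** Threshold for the number of interior points, with $N$ feature nodes.

| Equation | Variables | Threshold $n_*$ |
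|---|---|---|
| Advection | any $D$ | $N^{1/2}$ |
| Diffusion, advection–diffusion | $D=1$ | $N^{1/2}\log^{3/2}N$ |
| Poisson | $D=2$ | $N\log^3N$ |
| Poisson | $D\ge3$ | $N^{3/2}$ |

Theorem 3 describes the transition for advection with $D\ge2$ and for the Poisson equation with $D\ge4$.

### 4.2 An example with equal layer widths

Take the Poisson problem on $(0,1)^2$ with solution $u^*=\sin(\pi x_1)\sin(\pi x_2)$. Let $M=N$, and use a uniform grid with about $N^{0.9}$ interior points.

The best $H^2$ approximation error tends to zero. Indeed, the closed span of the feature nodes almost surely contains all their parameter derivatives, and hence all polynomials. The mesh size also tends to zero. By Theorem 1, the training residual is exactly zero with high probability. Nevertheless, the output tends uniformly to zero, and its maximum error tends to $1$.

### 4.3 Relation to the reported experiments

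Three benchmarks in [11], TC-1 to TC-3, use more output weights than equations, as do the networks studied here. Our statements are asymptotic and do not contradict the accuracies reported at those sizes. They show that, for fixed $R$, such accuracy cannot persist as both layers are widened unless the number of points also grows.

## 5 Conclusion

For smooth linear Dirichlet problems and a sufficiently wide enhancement layer, this article determined the order of the number of quasi-uniform points at which universal approximation turns into convergence of PIBLS. Below the threshold, the solver loses the source term. Above it, the solver converges under the conditions of Theorem 2. At the threshold, for $D>2k-1$, it solves the penalized problem (14).

The width exponent $p$ has not been optimized, and convergence without a ridge term is proved only for $n=O((N\log^3N)^{D/2})$. The critical limit for $D\le2k-1$ and the behavior of the nonlinear solver remain open.
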